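# Implicit Bias of Compressed Adaptive Training: The Compressor Selects the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression is usually judged by whether the training loss still decreases. For an overparameterized model, this leaves open which solution is found. We study that question for CLAN, the compressed adaptive method of Zhong, Xie, Zheng and Lin, on separable data, with exact gradients and momentum close to one. Without compression or with random-$k$, and with equal momentum parameters, CLAN maximizes the $\ell_\infty$ margin. With the scaled sign compressor it maximizes the $\ell_2$ margin, and with ternary dithering it maximizes the $\ell_3$ margin. Top-$k$ with error feedback attains at least $1/\sqrt{30}$ of the maximum $\ell_3$ margin in every dimension, provided that no coordinate holds more than $1/k$ of the gradient's $\ell_1$ norm. The resulting classifiers can base their predictions on disjoint sets of features. For non-convex problems, we show that the compressor also changes the penalty that weight decay imposes.

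## 1 Introduction

Distributed training saves bandwidth by quantizing or sparsifying gradients. Zhong et al. [1] combine such compression with the adaptive optimizer LANS [2]. Their method, CLAN, computes both the first and the second moment from the compressed gradient. They run it with scaled sign, top-$k$ and dithering, and their analysis describes each compressor by the size of its error.

That description cannot tell us which of many perfect fits is returned. Here the optimizer is known to matter. On separable data, gradient descent maximizes the $\ell_2$ margin [3], whereas full-batch Adam maximizes the $\ell_\infty$ margin [4]. So we ask: *does CLAN learn the same model as LANS, and if not, what does each compressor make it learn?*

There is a simple reason to expect a change. Unbiased rounding and error feedback preserve the time average of the gradient, but not of its square. Suppose that every coordinate arrives in pulses of a common height $\theta$. Coordinate $j$ then arrives at rate $|g_j|/\theta$ and has second moment $\theta|g_j|$. The adaptive step is proportional to $\operatorname{sign}(g_j)\sqrt{|g_j|}$, which is the steepest direction for the $\ell_3$ norm. The main difficulty is top-$k$, whose pulse heights are unequal and come from a discontinuous dynamical system.

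We make three contributions:

1. We identify the margin selected by each compressor (Table 1). The results concern the actual iterates and do not assume convergence in direction.
2. We bound the stationary second moments of top-$k$ error feedback from both sides. The bounds give alignment with $\ell_3$ steepest descent up to a universal constant.
3. We show that these differences change predictions, and that they persist under weight decay on non-convex objectives.

**Table 1.** Margins attained as $\beta_1\to1$. The conditions are stated in Corollaries 1–4.

| Compressor | Norm | Guaranteed fraction of the maximum margin |
|---|---|---|
| None, or random-$k$ | $\ell_\infty$ | $1$ |
| Ternary dithering | $\ell_3$ | $1$ |
| Dithering with smallest positive level $a$ | $\ell_3$ | $\sqrt{a/2}$ |
| Top-$k$ with error feedback | $\ell_3$ | $1/\sqrt{30}$ |
| Scaled sign with error feedback | $\ell_2$ | $1$ |

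## 2 Related Work

### 2.1 Gradient Compression

Error feedback restores convergence for biased compressors [5, 6], including in two-way form [7] and for AMSGrad [8]. Tang et al. [9] point out that it interacts badly with Adam's nonlinear second moment. Lu et al. [10] observe that one-bit gradients give all coordinates the same effective learning rate, and Corollary 3 builds on this observation. We know of no earlier result that identifies the solution selected by an adaptive method with compressed gradients.

### 2.2 Implicit Bias

Gunasekar et al. [11] show that steepest descent maximizes the margin in its own norm. Theorem 1 adapts their argument. Zhang, Zou and Cao [4] prove the $\ell_\infty$ bias of Adam, and Xie and Li [12] relate the limits of AdamW to an $\ell_\infty$ constraint. Recent work studies the roles of the stability constant [13] and the step-size schedule [14].

The closest work is by Baek, Song and Yun [15], who show that per-sample updates change Adam's bias. They obtain the $\ell_2$ margin when each example has entries of equal magnitude. For general data they analyze a proxy for $\beta_2\to1$, assume convergence in direction, and obtain a data-dependent norm. The effect studied here occurs at full batch, and the norm is determined by the compressor.

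### 2.3 Bamboo Trimming

For a constant gradient, top-1 error feedback coincides with the Reduce-Max rule of bamboo trimming: plants grow at fixed rates, and the tallest is cut each day. Bilò et al. [16] bound the heights by 9 times the total growth rate. Kuszmaul [17] improves this to 4, and obtains 5 for a multiprocessor variant. The upper bound in Theorem 2 is a version of his result. We prove it because we need simultaneous cuts and orbits with no starting time. The lower bound and the $\ell_3$ consequence are the new parts.

## 3 Implicit Bias of Compressed LANS

### 3.1 Compressed LANS

Operations on vectors are coordinate-wise, and $0/0=0$. Worker $i\in[n]$ computes $g_{t,i}$. For an unbiased compressor $\mathcal C$, the server returns $\tilde g_t=\mathcal C(\frac1n\sum_i\mathcal C(g_{t,i}))$. A biased compressor is used with residuals, initially zero:

$$\delta_{t,i}=\mathcal C(g_{t,i}+e_{t,i}),\qquad e_{t+1,i}=g_{t,i}+e_{t,i}-\delta_{t,i},$$

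$$\tilde g_t=\mathcal C\Big(\tfrac1n\sum_i\delta_{t,i}+\tilde e_t\Big),\qquad \tilde e_{t+1}=\tfrac1n\sum_i\delta_{t,i}+\tilde e_t-\tilde g_t .$$

Starting from $m_0=v_0=0$, CLAN sets

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,$$

$$\tilde m_t=\frac{m_t}{1-\beta_1^t},\qquad \tilde v_t=\frac{v_t}{1-\beta_2^t},\qquad r_t=\frac{\tilde m_t}{\sqrt{\tilde v_t}+\epsilon},\qquad c_t=\frac{\tilde g_t}{\sqrt{\tilde v_t}+\epsilon}.$$

With $N(y)=y/\|y\|_2$, each block of parameters is updated by

$$x_{t+1}=x_t+\eta_t\phi(\|x_t\|_2)D_t,\qquad D_t=-\beta_1N(r_t+\lambda x_t)-(1-\beta_1)N(c_t+\lambda x_t).$$

### 3.2 Compressors

We consider two unbiased families and two biased compressors.

**Power sampling.** Fix $\bar\pi\in(0,1]$ and $\kappa\in[0,1]$. Coordinate $j$ of $y$ is kept with probability $\pi_j(y)=\bar\pi(|y_j|/\|y\|_\infty)^\kappa$, where $0^0=1$, and is divided by that probability. The workers share the random set in each round, and the server relays the sparse average. Taking $\kappa=0$ gives random-$k$ when $\bar\pi=k/d$, and uncompressed LANS when $\bar\pi=1$. Taking $\kappa=1$ gives sampling proportional to magnitude, as in [18].

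**Dithering** [19, 20]. Fix $\nu\in[1,\infty]$ and a finite set of levels in $[0,1]$ that contains $0$ and $1$. Let $a$ be its smallest positive level. Each $|y_j|/\|y\|_\nu$ is rounded without bias to a neighboring level, and the sign and scale are restored. All roundings are independent. *Ternary dithering* [21] has levels $\{0,1\}$ and $\nu=\infty$.

**Scaled sign.** This is $\mathcal C(y)=(\|y\|_1/d)\operatorname{sign}(y)$, with signs in $\{-1,1\}$.

**Top-$k$.** This keeps $k$ entries of largest magnitude, with a fixed rule for ties.

### 3.3 Margin Analysis

#### 3.3.1 Assumptions

**Assumption 1** (Parameters). The step sizes are deterministic, positive and nonincreasing, with $\eta_t\to0$ and $S_T=\sum_{t\le T}\eta_t\to\infty$. Also $0<\alpha_l\le\phi\le\alpha_u$ and $1/2\le\beta_1\le\beta_2<1$.

**Assumption 2** (Exact gradients). Every worker computes $g_{t,i}=\nabla F(x_t)$.

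**Assumption 3** (Separable data). The loss is a finite sum $F(x)=\sum_l\exp(-\langle z_l,x\rangle)$, where the $z_l\in\mathbb R^d$ are examples multiplied by their labels. Their convex hull $Z$ does not contain $0$. There is one block, and $\lambda=\epsilon=0$.

Assumption 2 is the limit of the large-batch regime analyzed in [1]. The choice $\epsilon=0$ follows [4, 15], since a fixed $\epsilon>0$ eventually dominates the vanishing gradients. Section 5 allows $\lambda,\epsilon>0$ and several blocks.

Define the margin and its maximum by

$$\mu_p(x)=\min_l\frac{\langle z_l,x\rangle}{\|x\|_p},\qquad \gamma_p=\max_{x\ne0}\mu_p(x)>0 .$$

**Definition 1.** CLAN *attains the fraction $\rho$ of the $\ell_p$ margin* if for every $\xi>0$ there is $\beta_0<1$ such that, whenever $\beta_1\ge\beta_0$,

$$\liminf_{t\to\infty}\mu_p(x_t)\ge(\rho-\xi)\gamma_p\quad\text{almost surely.}$$

The threshold $\beta_0$ may not depend on $x_1$, $\beta_2$ or the step sizes. If $\rho=1$, we say that CLAN *maximizes the $\ell_p$ margin*.

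For $1<p<\infty$ the maximizing direction is unique. In that case, $\rho=1$ means that all limit directions of the iterates approach it as $\beta_1\to1$.

#### 3.3.2 Main Results

We begin with a bound that holds for any aggregation rule and then specialize it. Proofs are in the appendix. With $1/p+1/p^*=1$, write

$$\cos_p(g,u)=\frac{\langle g,u\rangle}{\|g\|_{p^*}\|u\|_p},\qquad \operatorname{Av}[y]=\limsup_{T\to\infty}\frac1{S_T}\sum_{t\le T}\eta_ty_t .$$

**Theorem 1.** Let Assumptions 1 and 3 hold, and let $p\in[2,\infty]$ and $\rho\in(0,1]$. For any sequence $\tilde g_t$, put

$$\zeta_t=\big(\rho-\cos_p(\nabla F(x_t),r_t)\big)_+,\qquad \rho'=\rho-C\big(\operatorname{Av}[\zeta]+1-\beta_1\big),$$

where $C$ is a suitable constant depending only on the data and $\alpha_u/\alpha_l$. If $\rho'>0$, then $F(x_t)\to0$ and $\liminf_t\mu_p(x_t)\ge\rho'\gamma_p$.

It remains to find, for each compressor, a norm in which $r_t$ is aligned with the gradient.

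**Corollary 1.** Under Assumptions 1–3 with $\beta_1=\beta_2$, CLAN with power sampling maximizes the $\ell_p$ margin for $p=1+2/\kappa$. In particular, LANS and CLAN with random-$k$ maximize the $\ell_\infty$ margin.

Every $p\in[3,\infty]$ is therefore selected by some unbiased compressor. The compression rate $\bar\pi$ has no effect on $p$.

**Corollary 2.** Under Assumptions 1–3, for any number of workers, CLAN with two-way ternary dithering maximizes the $\ell_3$ margin. With general two-way dithering it attains the fraction $\sqrt{a/2}$ of that margin.

The fraction does not depend on $d$. The result covers linear and natural dithering with any fixed number of bits.

**Corollary 3.** Under Assumptions 1 and 3, CLAN with scaled sign and two-way error feedback maximizes the $\ell_2$ margin, provided that $\frac1n\sum_i g_{t,i}$ is conditionally unbiased and $\|g_{t,i}\|_2\le C_0F(x_t)$ for a fixed $C_0$.

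This condition allows exact gradients, data partitioned among the workers, and uniformly sampled mini-batches of any size.

## 4 Top-$k$ with Error Feedback

As the step size decreases, the compressor sees a nearly constant input over long windows. We therefore study exactly constant inputs first.

**Definition 2.** An *orbit with input $g$* is a bounded sequence $(e_t,I_t)_{t\in\mathbb Z}$ with the following properties. The set $I_t$ indexes $k$ entries of largest magnitude of $q_t=e_t+g$, with ties broken arbitrarily. The message $\delta_t$ equals $q_t$ on $I_t$ and zero elsewhere, and $e_{t+1}=q_t-\delta_t$. A random orbit is *stationary* if its law is invariant under time shifts.

**Theorem 2.** Let $g\ne0$ satisfy $\|g\|_\infty\le\theta:=\|g\|_1/k$. For every stationary orbit with input $g$, the second moments $V_j=\mathbb E\,\delta_{0,j}^2$ satisfy

$$\frac{|g_j|}{3k}\sum_{i=1}^d\min(|g_i|,|g_j|)\ \le\ V_j\ \le\ 5\theta|g_j|. \tag{1}$$

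Moreover,

$$\cos_3\big(g,\ g/\sqrt V\big)\ge1/\sqrt{30}.$$

For the largest coordinates, which together carry half of $\|g\|_1$, the two sides of (1) agree within a factor of 30. The remaining coordinates are controlled by the budget of $k$ transmissions per round.

**Corollary 4.** Let Assumptions 1–3 hold, and suppose $k\|w\|_\infty\le\|w\|_1$ for every $w\in Z$. Then CLAN with top-$k$ and error feedback attains the fraction $1/\sqrt{30}$ of the $\ell_3$ margin.

The condition always holds for $k=1$. Some restriction on $k$ is necessary, since $k=d$ gives LANS.

## 5 Weight Decay

The change of norm is not confined to linear models or to $\epsilon=0$. As in Xie and Li [12], we describe the limit of a run that converges.

**Theorem 3.** Let Assumptions 1 and 2 hold. Let $F$ be continuously differentiable with $\|\nabla F\|_\infty\le G$, let $\lambda,\epsilon>0$, and compress each block separately. Almost surely, if the iterates converge, then each block $x$ of the limit and the corresponding block $g$ of the gradient there satisfy

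$$\min\Big\{1,\ \Big\|\lambda x+\frac{g}{\sqrt V+\epsilon}\Big\|_2\Big\}\le C(1-\beta_1)^{1/8}.$$

Here $V=g^2$ without compression, and $V=\|g\|_\infty|g|$ for ternary dithering. For scaled sign, $V$ is some vector with equal nonnegative entries. The constant $C$ depends only on $d$, $G$, $\epsilon$ and $\alpha_u/\alpha_l$.

To interpret the result, set $\epsilon$ and the error to zero. Without compression, $\lambda x_j=-\operatorname{sign}(g_j)$ wherever $g_j\ne0$, as for an $\ell_\infty$ constraint. With scaled sign, $g$ is a nonpositive multiple of $x$, as for a ridge penalty. With ternary dithering,

$$g+\lambda^2\|g\|_\infty\,x|x|=0,$$

which is the stationarity condition for a penalty proportional to $\|x\|_3^3$.

## 6 Examples

### 6.1 Different Compressors Use Different Features

Take one training example $z$ with three groups of features. For an integer $K\ge2$:

| Group | Size | Entry | $\sum z_j^2$ | $\sum z_j^{3/2}$ | $\sum z_j$ |
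|---|---|---|---|---|---|
| $\mathcal G_2$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $\mathcal G_3$ | $K^7$ | $K^{-4}$ | $K^{-1}$ | $K$ | $K^3$ |
| $\mathcal G_\infty$ | $K^{12}$ | $K^{-8}$ | $K^{-4}$ | $1$ | $K^4$ |

Here $\gamma_p=\|z\|_{p^*}$. For each $p\in\{2,3,\infty\}$, the part of $z$ outside $\mathcal G_p$ has $\ell_{p^*}$ norm at most $\sqrt{2/K}\,\gamma_p$.

Form a test point $z'$ by multiplying each group $\mathcal G_p$ by an arbitrary sign $\sigma_p$. If $\mu_p(x)\ge\rho\gamma_p$ and $K>8/\rho^2$, Hölder's inequality gives

$$\sigma_p\langle z',x\rangle\ge\big(\rho-2\sqrt{2/K}\big)\gamma_p\|x\|_p>0 .$$

Fix $k$ and the dithering levels, take $K$ large, and then take $\beta_1=\beta_2$ close to one. All the methods drive the training loss to zero. Yet LANS and random-$k$ eventually predict $\sigma_\infty$, dithering and top-$k$ predict $\sigma_3$, and scaled sign predicts $\sigma_2$. A constant fraction of the margin is thus enough to tell the three norms apart.

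### 6.2 Top-$k$ Must Lose a Constant

Take the single example $z=(3,2)$ and $k=1$. In any orbit with input $z$, selecting coordinate 1 leads to $q_1=3$ and $q_2\ge4$ in the next round. Selecting coordinate 2 leads to $q_1\ge6$ and $q_2=2$. The selections alternate, so $V=2z^2$.

By Lemma 3 and the proof of Corollary 4, the limit directions approach that of $(1,1)$ as $\beta_1\to1$. The $\ell_3$ maximizer is proportional to $(\sqrt3,\sqrt2)$. Hence the fraction in Corollary 4 cannot be improved to 1.

## 7 Conclusion

When an adaptive method estimates its second moment from compressed gradients, the compressor becomes part of the inductive bias. The compressors used in [1] lead to three different norms.

The results are asymptotic. The threshold $\beta_0$ depends on the data and the dimension, and we make no claim about the hyperparameters used for BERT in [1]. Except in Corollary 3, the workers have identical gradients, which makes the server's top-$k$ step inactive. Top-$k$ with heterogeneous workers and the best constant in Corollary 4 remain open.

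## A Proof

In A.1–A.5, $C$ denotes constants that depend only on the data, the compressor, $n$, $C_0$ and $\alpha_u/\alpha_l$. A *run* fixes the remaining parameters, and $o(1)$ refers to $t\to\infty$ within a run.

Put $Q=-\log F$ and $w_t=\nabla Q(x_t)=-\nabla F(x_t)/F(x_t)$. Then $w_t\in Z$, so $\|w_t\|$ is bounded above and away from zero. The gradient and Hessian of $Q$ are bounded, and $\|D_t\|_2\le1$. Therefore

$$w_{t+1}-w_t\to0,\qquad |Q(x_{t+1})-Q(x_t)|\le C\alpha_u\eta_t . \tag{2}$$

### A.1 Proof of Theorem 1

Pairing $w_t\in Z$ with a maximizer of $\mu_p$ gives $\|w_t\|_{p^*}\ge\gamma_p$. Let $b_t=\max(\|D_t\|_p,d^{-1/2})\le1$. We claim that

$$\langle w_t,D_t\rangle\ge\rho\gamma_pb_t-C(\zeta_t+1-\beta_1).$$

If $r_t\ne0$, this follows from the definition of $\zeta_t$, together with $\|D_t+N(r_t)\|_2\le2(1-\beta_1)$ and $\|N(r_t)\|_p\ge d^{-1/2}$. If $r_t=0$, it follows from $\zeta_t=\rho$ and $\|D_t\|_2\le1-\beta_1$.

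Let $B_T=\sum_{t\le T}\eta_t\phi(\|x_t\|_2)b_t\ge\alpha_lS_T/\sqrt d$. Since $\sum_{t\le T}\eta_t^2=o(S_T)$, Taylor's formula gives

$$Q(x_{T+1})\ge\rho\gamma_pB_T-C\alpha_u\sum_{t\le T}\eta_t(\zeta_t+1-\beta_1)-o(S_T).$$

Hence $\liminf_T Q(x_{T+1})/B_T\ge\rho'\gamma_p>0$. Both conclusions follow, because $\min_l\langle z_l,x\rangle\ge Q(x)$ and $\|x_{T+1}\|_p\le\|x_1\|_p+B_T$. ∎

### A.2 Moment Estimates

Write $A_\beta y_t=(1-\beta)\sum_{s=0}^{t-1}\beta^sy_{t-s}$.

**Lemma 1.** Let $y_t$ be a bounded real sequence.

(a) If $y_{t+1}-y_t\to0$, then $A_\beta y_t-y_t\to0$.

(b) If the $y_t$ are martingale differences bounded by $R$, then $\operatorname{Av}[(A_\beta y)^2]\le(1-\beta)R^2$ almost surely.

(c) If $y_t=E_t-E_{t+1}$ and $\limsup|E_t|\le R$, then $\limsup|A_\beta y_t|\le2(1-\beta)R$.

(d) If $\chi_t$ is bounded and $\chi_{t+1}-\chi_t\to0$, then $\operatorname{Av}[\chi A_\beta y]=\operatorname{Av}[\chi y]$.

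*Proof.* Part (a) is dominated convergence, and (c) is summation by parts. Let $Y_t=A_\beta y_t$. For (b),

$$Y_t^2\le\beta^2Y_{t-1}^2+2\beta(1-\beta)Y_{t-1}y_t+(1-\beta)^2R^2 .$$

Since $\eta_t/S_t\le1/t$, the martingale $\sum_t(\eta_t/S_t)Y_{t-1}y_t$ converges almost surely. By Kronecker's lemma the middle term averages to zero. Thus $(1-\beta^2)\operatorname{Av}[Y^2]\le(1-\beta)^2R^2$.

For (d), use $Y_t-y_t=\frac\beta{1-\beta}(Y_{t-1}-Y_t)$ and sum by parts. The total variation of $\eta_t\chi_t$ up to time $T$ is $o(S_T)$. ∎

Let $o_\beta(1)$ denote a deterministic quantity that tends to zero as $\beta_1\to1$, uniformly over runs. Call a process $y_t$ *negligible* if $\operatorname{Av}[\min(\|y\|,1)]\le o_\beta(1)$ almost surely. Finite sums of negligible processes are negligible, and uniformly continuous maps preserve negligible differences. By Theorem 1, each corollary follows once $\zeta_t$ is shown to be negligible.

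Normalize by the loss:

$$P_t=-\frac{\tilde g_t}{F(x_t)},\qquad M_t=-\frac{\tilde m_t}{F(x_t)},\qquad W_t=\frac{\tilde v_t}{F(x_t)^2},\qquad\text{so that}\quad -r_t=\frac{M_t}{\sqrt{W_t}} .$$

**Lemma 2.** In the settings of Corollaries 1–4, $\limsup\|P_t\|\le C$,

$$M_t=A_{\beta_1}P_t+o(1),\qquad W_t=A_{\beta_2}P_t^2+o(1),$$

and $M_t-w_t$ is negligible.

*Proof.* For the unbiased compressors, $P_t-w_t$ is a martingale difference bounded by $C$.

Both biased compressors satisfy $\|\mathcal C(y)-y\|_2\le\sqrt{1-1/d}\,\|y\|_2$. By (2), a normalized worker residual $E_t=-e_{t,i}/F(x_t)$ obeys

$$\|E_{t+1}\|_2\le(1+o(1))\sqrt{1-1/d}\,(\|E_t\|_2+C).$$

So $\limsup\|E_t\|_2\le C$. The normalized worker messages are then eventually bounded by $C$, and the same argument applies to the server. With $\bar E_t=-(\tilde e_t+\frac1n\sum_ie_{t,i})/F(x_t)$, the recursions give

$$P_t=w_t+y_t+\bar E_t-\bar E_{t+1}+o(1),$$

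where the sampling noise $y_t$ is a martingale difference bounded by $C$.

By (2), $F(x_{t-s})/F(x_t)\to1$ for each fixed $s$. For every $\xi>0$, this ratio is $O(e^{\xi s})$ uniformly in $t$ within a run. Dominated convergence gives the formulas for $M_t$ and $W_t$. Lemma 1(a)–(c) gives the last claim. ∎

Lemma 1(a) and (b) also give the following fact.

**(∗)** If $y_t$ is bounded by $C$ and has conditional mean $f(w_t)$, with $f$ continuous on $Z$, then $A_{\beta_2}y_t-f(w_t)$ is negligible.

The ratio $M_t/\sqrt{W_t}$ is singular where a gradient coordinate vanishes. The next lemma deals with those coordinates.

**Lemma 3.** Suppose that:

(i) in every run, the nonzero entries of $P_t$ eventually have magnitude at least $1/C$;

(ii) there are $\hat w_t\in Z$ and $V_t$ with $|\hat w_t|/C\le V_t\le C|\hat w_t|$, such that $\hat w_t-w_t$ and $V_t-W_t$ are negligible.

Put $u_t=\hat w_t/\sqrt{V_t}$. Then $r_t+u_t$ is negligible. If also $\cos_3(\hat w_t,u_t)\ge\rho$ for all $t$, then CLAN attains the fraction $\rho$ of the $\ell_3$ margin.

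*Proof.* Fix a coordinate, omit its index, and fix $\xi\in(0,1)$. At times when $|w_t|\ge\xi$, we have $V_t\ge\xi/(2C)$, except on a set of times with negligible indicator. By Lemma 2 and uniform continuity, $\mathbf 1\{|w_t|\ge\xi\}(r_t+u_t)$ is negligible. At the other times, $|u_t|\le\sqrt{C|\hat w_t|}$ is at most $C\sqrt\xi$ plus a negligible term.

Let $\chi_t\in[0,1]$ be a Lipschitz function of $w_t$ that equals 1 for $|w_t|\le\xi$ and 0 for $|w_t|\ge2\xi$. As $\xi$ is arbitrary, the first claim follows from

$$\operatorname{Av}[\chi|r|]\le C\sqrt{\xi+o_\beta(1)}. \tag{3}$$

To prove (3), set $y_t=|\tilde g_t|/\sqrt{v_t}\le(1-\beta_2)^{-1/2}$. If $v_t$ is always zero, there is nothing to prove. Otherwise we use the logarithmic telescoping familiar from analyses of Adam, such as [12]. For large $t$,

$$(1-\beta_2)y_t^2=1-\frac{\beta_2v_{t-1}}{v_t}\le\log v_t-\log v_{t-1}+\log\frac1{\beta_2}.$$

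By (2) and Lemma 2, $L_t=\log v_t-K(1+S_t)$ is nonpositive for some run-dependent $K$. Since $\eta_t$ is nonincreasing, summation by parts bounds the partial sums of $\eta_t(L_t-L_{t-1})$ from above. Also $K\sum_{t\le T}\eta_t^2=o(S_T)$. Hence

$$\operatorname{Av}[y^2]\le\frac{\log(1/\beta_2)}{1-\beta_2}\le2 .$$

Next, $v_t\ge\beta_2^sv_{t-s}\ge\beta_1^sv_{t-s}$ gives

$$\frac{|m_t|}{\sqrt{v_t}}\le(1-\beta_1)\sum_{s<t}\beta_1^{s/2}y_{t-s}\le2A_{\sqrt{\beta_1}}\,y_t .$$

The bias corrections tend to one. Lemma 1(d), Cauchy–Schwarz and (i) now give

$$\operatorname{Av}[\chi|r|]\le2\operatorname{Av}[\chi y]\le C\sqrt{\operatorname{Av}[\chi\mathbf 1\{P\ne0\}]}\le C\sqrt{\operatorname{Av}[\chi P^2]}=C\sqrt{\operatorname{Av}[\chi W]} .$$

By (ii) and $\limsup W_t\le C$, the last average is at most $C\xi+o_\beta(1)$. This proves (3).

For the second claim, the vectors $\hat w_t$ and $u_t$ have norms in $[1/C,C]$. The function $\cos_3$ is uniformly continuous near such pairs, so $\zeta_t$ is negligible. ∎

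### A.3 Proofs of Corollaries 1–3

*Corollary 1.* Let $u_t=\operatorname{sign}(w_t)\sqrt{\pi(w_t)}$. Since $p^*-1=\kappa/2$, we have $\cos_p(w_t,u_t)=1$.

The conditional mean of $P_{t,j}^2$ is $w_{t,j}^2/\pi_j(w_t)$, a continuous function on $Z$. Let $f_{t,j}=A_{\beta_2}\mathbf 1\{j\text{ is kept at time }t\}$. By (∗) and Lemma 2, both $W_{t,j}-w_{t,j}^2/\pi_j(w_t)$ and $f_{t,j}-\pi_j(w_t)$ are negligible.

Because $\beta_1=\beta_2$, Cauchy–Schwarz gives $m_{t,j}^2\le f_{t,j}v_{t,j}$. Thus

$$r_{t,j}^2\le\frac{f_{t,j}}{1-\beta_2^t}\le1,$$

and $(\|r_t\|_p-\|u_t\|_p)_+$ is negligible.

In $\langle w_t,r_t+u_t\rangle$, the coordinates with $|w_{t,j}|<\xi$ contribute at most $2d\xi$ in absolute value. The others contribute a negligible amount, by uniform continuity. Since $\xi$ is arbitrary, this inner product is negligible. Finally, $\|u_t\|_p\ge\sqrt{\bar\pi}$, so $\zeta_t$ is negligible with $\rho=1$. ∎

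*Corollary 2.* Condition on the past and write $w=w_t$. Then $P_t$ has the law of $\mathcal C(\Delta)$, where $\Delta$ is the average of $n$ independent copies of $\mathcal C(w)$. The coordinates of $\Delta$ are independent. No signs cancel, so $\mathbb E|\Delta_j|=|w_j|$, and every nonzero $|\Delta_j|$ lies in $[a\|w\|_\nu/n,\|w\|_\nu]$.

Every nonzero $|P_{t,j}|$ lies in $[a\|\Delta\|_\nu,\|\Delta\|_\nu]$. This gives condition (i) of Lemma 3. It also shows that $V_j(w)=\mathbb E P_{t,j}^2$ satisfies

$$a\,\mathbb E\big[\|\Delta\|_\nu|\Delta_j|\big]\le V_j(w)\le\mathbb E\big[\|\Delta\|_\nu|\Delta_j|\big].$$

Let $H=\mathbb E\|\Delta\|_\nu$, so that $\|w\|_\nu\le H\le C$. The conditional mean of $\|\Delta\|_\nu$ given $|\Delta_j|$ is nondecreasing. Chebyshev's association inequality therefore gives $\mathbb E[\|\Delta\|_\nu|\Delta_j|]\ge H|w_j|$. Deleting coordinate $j$ lowers $\|\Delta\|_\nu$ by at most $\|w\|_\nu\le H$, so independence gives the upper bound $2H|w_j|$. Consequently

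$$aH|w|\le V(w)\le2H|w| .$$

Put $u=w/\sqrt{V(w)}$ and $X=\sum_j|w_j|^{3/2}$. Then $\langle w,u\rangle\ge X/\sqrt{2H}$ and $\|u\|_3\le X^{1/3}/\sqrt{aH}$. Hence $\cos_3(w,u)\ge\sqrt{a/2}$.

For ternary dithering, every worker transmits a largest coordinate exactly. So $\|\Delta\|_\infty=\|w\|_\infty$, which gives $V(w)=\|w\|_\infty|w|$ and $\cos_3(w,u)=1$.

The law of $\mathcal C(y)$ is weakly continuous in $y$, with locally bounded support, so $V$ is continuous. By (∗), condition (ii) holds with $\hat w_t=w_t$ and $V_t=V(w_t)$. Apply Lemma 3. ∎

*Corollary 3.* All entries of $\tilde g_t^2$ are equal, and hence so are those of $v_t$. Therefore $N(-r_t)=N(M_t)$. With $p=2$ and $\rho=1$, this gives $\zeta_t\le C\|M_t-w_t\|_2$, which is negligible by Lemma 2. ∎

### A.4 Proof of Theorem 2

After changing signs, assume $g\ge0$. In any orbit, boundedness forces a coordinate with $g_j>0$ to be selected infinitely often in both directions of time. So $q_{t,j}=g_j\tau_{t,j}$, where $\tau_{t,j}\ge1$ is the time since its last selection before $t$.

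Since $\|g\|_1\ge k\|g\|_\infty$, the $k$th largest entry of $g$ is at least $\|g\|_\infty/d$. Thus, in any orbit,

$$|q_{t,j}|\ge\|g\|_\infty/d\qquad\text{for all }j\in I_t. \tag{4}$$

If $g_j=0$, then $|e_{t,j}|$ is nonincreasing, and so it is almost surely constant in a stationary orbit. By (4), such a coordinate is never selected. We discard these coordinates and write $u=g/\sqrt V$.

**Step 1: upper bound.** Let $h_t$ be the $k$th largest entry of $q_t$. Every entry of $e_{t+1}$ is at most $h_t$. We show that $h_t\le4\theta$.

Suppose that $h\ge2\theta$ throughout an interval $(s,t]$ in which $J$ distinct coordinates are selected. Coordinate $j$ is selected at most $1+(t-s)g_j/(2\theta)$ times there. Summing gives $k(t-s)\le J+k(t-s)/2$, that is,

$$t-s\le2J/k. \tag{5}$$

Now let $h_t>2\theta$. By (5) there is a last $t_0<t$ with $h_{t_0}\le2\theta$. Put $\bar h_s=\max(h_s,2\theta)$ and

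$$\psi(\sigma)=\min_{t_0\le s\le t}\big[\bar h_s+\sigma(t-s)\big],\qquad\sigma\ge0 .$$

Let $s=s(\sigma)$ be the last minimizer. If $j$ is selected at a time $s'\in(s,t]$, then

$$\bar h_s+\sigma(s'-s)<h_{s'}\le q_{s',j}\le\bar h_s+g_j(s'-s).$$

So $g_j>\sigma$, and (5) gives $t-s(\sigma)\le\frac2k\#\{j:g_j>\sigma\}$.

The function $\psi$ is piecewise linear with slope $t-s(\sigma)$. It equals $2\theta$ at zero and $h_t$ for large $\sigma$. Therefore

$$h_t-2\theta\le\frac2k\int_0^\infty\#\{j:g_j>\sigma\}\,d\sigma=2\theta .$$

It follows that $q_{t,j}\le4\theta+g_j\le5\theta$ at all times. Stationarity gives $\mathbb E\,\delta_{0,j}=g_j$, so $V_j\le5\theta g_j$.

**Step 2: budget and ages.** Cauchy–Schwarz gives $g_j^2\le V_j\,\mathbb P(j\in I_0)$. Hence

$$\sum_ju_j^2\le k. \tag{6}$$

Also $\delta_{t,j}^2=q_{t,j}^2-e_{t+1,j}^2$ and $e_{t,j}=q_{t,j}-g_j$. By stationarity, $V_j=\mathbb E[q_{0,j}^2-(q_{0,j}-g_j)^2]$, that is,

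$$u_j^{-2}=\mathbb E[2\tau_{0,j}-1]. \tag{7}$$

**Step 3: comparing two coordinates.** Fix $i\ne j$ and let $\varrho=\min(1,g_i/g_j)$. Take two consecutive selection times of $i$ and relabel them $0$ and $L$. Then $\sum_{s=1}^L(2\tau_{s,i}-1)=L^2$.

Let $s_1<\dots<s_m$ be the selection times of $j$ strictly between them, where $m\ge0$. Put $s_0=0$ and $l_b=s_b-s_{b-1}$. At time $s_b$, coordinate $j$ is selected and $i$ is not, so $g_j\tau_{s_b,j}\ge g_is_b$. For $b\ge2$ this gives $l_b\ge\varrho s_b$. The same holds for $b=1$, because $l_1=s_1$. Using $\sum_bl_bs_b\ge s_m^2/2$, we obtain

$$\sum_{s=1}^L(2\tau_{s,j}-1)\ge\sum_bl_b^2+(L-s_m)^2\ge\frac\varrho2s_m^2+(L-s_m)^2\ge\frac\varrho3L^2 .$$

The gaps $L$ are at most $5\theta/g_i$. Sum over the complete gaps in $[1,T]$, divide by $T$, take expectations and let $T\to\infty$. By (7),

$$u_j^2\min(1,g_i/g_j)\le3u_i^2 .$$

This is trivial for $i=j$. Summing over $i$ and using (6) gives

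$$u_j^2\sum_i\min(1,g_i/g_j)\le3k, \tag{8}$$

which is the lower bound in (1).

**Step 4: alignment.** Put $y=g/\theta$, so that $\sum_jy_j=k$, and let $X=\sum_jy_j^{3/2}$. Choose a weighted median $y_*$. That is, the entries at most $y_*$ sum to at least $k/2$, and so do the entries at least $y_*$.

Restricting the sum in (8) to $y_i\le y_*$ gives $u_j^2\le6\max(y_j,y_*)$. Together with (6), this yields

$$\begin{aligned}
\frac1{\sqrt6}\sum_ju_j^3&\le\sqrt{y_*}\sum_ju_j^2+\sum_{y_j\ge y_*}u_j^2\big(\sqrt{y_j}-\sqrt{y_*}\big)\\
&\le k\sqrt{y_*}+6\sum_{y_j\ge y_*}y_j\big(\sqrt{y_j}-\sqrt{y_*}\big)\\
&\le k\sqrt{y_*}+6X-3k\sqrt{y_*}\ \le\ 6X .
\end{aligned}$$

So $\|u\|_3\le\sqrt6\,X^{1/3}$. Step 1 gives $u_j^2\ge y_j/5$, and hence $\langle y,u\rangle\ge X/\sqrt5$. Since $\|y\|_{3/2}=X^{2/3}$, we conclude that $\cos_3(g,u)\ge1/\sqrt{30}$. ∎

### A.5 Proof of Corollary 4

All workers send the same $k$-sparse vector, so the server's residual stays zero. Let $E_t$ be the normalized worker residual and $I_t$ the selected set. Then $P_t$ is the restriction of $E_t+w_t$ to $I_t$, and

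$$E_{t+1}=E_t+w_t-P_t+o(1),\qquad w_{t+1}=w_t+o(1).$$

By the proof of Lemma 2, the state $(w_t,E_t,I_t)$ eventually lies in a compact set $\Omega$ that is the same for all runs.

Definition 2 allows arbitrary tie-breaking, so its conditions are closed. Within a run, every pointwise limit of time shifts tending to infinity is therefore an orbit with input in $Z$. By compactness and (4), all selected entries eventually have magnitude at least $\min_{w\in Z}\|w\|_\infty/(2d)$. This is condition (i) of Lemma 3.

Let $\mathcal K$ be the set of pairs $(g,V)$ in which $g\in Z$ and $V$ is the second moment of a stationary orbit with input $g$. We claim that

$$\limsup_{t\to\infty}\operatorname{dist}\big((w_t,W_t),\mathcal K\big)\le o_\beta(1). \tag{9}$$

Suppose not. Then there are $\xi>0$ and runs $l=1,2,\dots$ with $\beta_2\to1$, each having arbitrarily late times at which the distance exceeds $\xi$. In each run, replace the finitely many states outside $\Omega$ by a fixed point of $\Omega$, and use that point at all nonpositive times too. This changes the exponential average of $P_t^2$ by $o(1)$.

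Let $\Gamma$ be geometric, with $\mathbb P(\Gamma=s)=(1-\beta_2)\beta_2^s$. In run $l$, choose a time $t_l$ at which the distance exceeds $\xi$, late enough for two properties to hold:

- $\|W_{t_l}-\mathbb E P^2_{t_l-\Gamma}\|\le1/l$. This is possible by Lemma 2.
- With probability at least $1-1/l$, at all times $t$ within $l$ of $t_l-\Gamma$, both $w_t-w_{t_l}$ and the error in the recursion for $E_{t+1}$ have norm at most $1/l$.

Recenter the run at time $t_l-\Gamma$. The resulting laws on the compact space $\Omega^{\mathbb Z}$ have a weakly convergent subsequence, along which also $w_{t_l}\to g\in Z$. The limit law is supported on orbits with input $g$. It is stationary, because the laws of $\Gamma$ and $\Gamma+1$ are at total variation distance $1-\beta_2\to0$. Its second moment is $\lim W_{t_l}$. This contradicts the choice of $t_l$ and proves (9).

Choose $(\hat w_t,V_t)\in\mathcal K$ attaining the distance in (9) up to $1/t$. By (1), (4) and $\mathbb E|\delta_0|=|g|$, every $(g,V)\in\mathcal K$ satisfies $|g|/C\le V\le C|g|$. So condition (ii) holds. Theorem 2 and Lemma 3 complete the proof. ∎

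### A.6 Proof of Theorem 3

Work in one block, with constants as in the statement. The vectors $\tilde g_t$ are bounded by $C$, and so are the residuals for scaled sign, by the contraction used in Lemma 2. On the event of convergence, Lemma 1 gives, almost surely,

$$\operatorname{Av}\big[\|\tilde m-g\|_2\big]\le C\sqrt{1-\beta_1}.$$

Without compression, and with ternary dithering, the same bound holds for $\tilde v-V$. For dithering this uses the second moment computed in A.3. In these two cases let $U=\{g/(\sqrt V+\epsilon)\}$. For scaled sign, $\tilde v_t$ has equal and bounded entries, and we let $U=\{g/(h+\epsilon):0\le h\le C\}$.

In every case $U$ is compact and convex, with diameter at most $C$. Since $|\sqrt v-\sqrt{v'}|\le\sqrt{|v-v'|}$,

$$\operatorname{Av}[\operatorname{dist}(r,U)]\le C(1-\beta_1)^{1/4}.$$

Let $y$ be the point of least norm in $U+\lambda x$, and suppose $b=\|y\|_2>0$. Every $y'\in U+\lambda x$ satisfies $\langle N(y),y'\rangle\ge b$ and $b\le\|y'\|_2\le b+C$. Also $\|N(z)-N(y')\|_2\le2\|z-y'\|_2/b$ for every $z$. Hence

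$$\langle N(y),-D_t\rangle\ge\frac b{b+C}-\frac{2\operatorname{dist}(r_t,U)+o(1)}b-2(1-\beta_1).$$

The series $\sum_t\eta_t\phi(\|x_t\|_2)D_t$ converges, while $S_T\to\infty$. Averaging the last inequality with these weights therefore gives

$$\frac b{b+C}\le C(1-\beta_1)^{1/4}\Big(1+\frac1b\Big).$$

It follows that $\min(b,1)\le C(1-\beta_1)^{1/8}$. ∎
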